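# Why does shrinking work? A short correctness proof for bicriteria delay management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a feeder train is late. Holding a connecting bus passes the delay on, while releasing it strands the transferring passengers. The *bicriteria delay management problem* asks for the best trade-offs between total delay and missed connections. Ginkel and Schöbel showed that all efficient points, each with a timetable attaining it, can be found by shrinking a project network to a single arc.

We give a short, self-contained proof of their theorem in the original setting of an acyclic network with nonnegative passenger weights. The network is read as a system of inequalities, so that each shrinking operation becomes a substitution. Neither the critical path method nor the problem with fixed connections is needed. The algorithm is theirs, with one misprinted formula corrected to agree with their worked example.

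## 1 Introduction and Literature Review

When a vehicle is late, a dispatcher has to decide which of its connections to protect. These decisions interact, because a vehicle that waits may endanger further connections along its own route. For a single objective, an integer programming model is given in (Schöbel 2001), and the complexity is studied in (Gatto et al. 2005).

Ginkel and Schöbel (2007) treat the total delay and the weighted number of missed connections as separate objectives. Their main result, Theorem 4, states that their Algorithm 2 finds all efficient points of this problem, called (BDM), with one Pareto solution for each. (All numbers refer to their preprint of May 9, 2007.) The algorithm adapts a method for the discrete time/cost trade-off problem (Demeulemeester et al. 1996), which rests on the network reductions of (Bein et al. 1992). Their proof, the only one known to us, has four stages:

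1. For a fixed set of maintained connections, the critical path method minimizes the total delay (Theorem 2).
2. Shrinking terminates and computes the same event times as the critical path method (Lemmas 2 and 3). This equivalence is quoted from (Elmaghraby 1977).
3. An induction shows that the labels on the arcs add up to the total delay of this timetable (Lemma 4, giving Theorem 3).
4. The result is transferred to all combinations of wait-depart decisions, and the deletion of dominated partial solutions is justified (Theorem 4).

We replace this chain by one local lemma. The event times are kept as *variables subject to inequalities*, and no optimal timetable is singled out. Every intermediate network is then a bicriteria problem in its own right. Shrinking sets one variable to its lower bound, and exchanging a dominated label relaxes one inequality. Neither step changes the time of any other event, so no effect has to be followed along paths.

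The ingredients have precedents. Removing a variable in this way is an easy case of Fourier–Motzkin elimination (Schrijver 1986). Discarding dominated partial solutions is classical (Nemhauser and Ullmann 1969). It is combined with variable elimination in (Rollón and Larrosa 2006) and with tree decompositions in (Könen et al. 2025). Operations that preserve a Pareto frontier are studied for multicriteria shortest path networks in (Bergman et al. 2018). From Ginkel and Schöbel we retain the termination argument. Moreover, our initial inequalities are essentially their integer program, and our "open" events correspond to those not yet counted in their Lemma 4. What we add is the invariant that makes the detour through fixed connections unnecessary. No result from the literature is used in the proof.

Section 2 fixes the model and Section 3 states the algorithm. The proof is given in Section 4, and Section 5 concludes.

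## 2 The bicriteria delay management problem

An *event-activity network* is a finite acyclic digraph $\mathcal N=(\mathcal E,\mathcal A)$ with $\mathcal E\neq\emptyset$. Its nodes are arrival and departure events. Its arcs are partitioned into driving, waiting and changing activities,

$$\mathcal A=\mathcal A_{drive}\cup\mathcal A_{wait}\cup\mathcal A_{change}.$$

Each event $i$ has a scheduled time $\Pi_i$, and each activity $a$ has a minimal duration $L_a$. Driving and waiting activities have source delays $d_a$. Changing activities, also called *connections*, have weights $w_a\ge 0$.

A *disposition timetable* is a vector $y\in\mathbb R^{\mathcal E}$ with

$$y_i\ge\Pi_i\quad\text{for all } i\in\mathcal E,\tag{1}$$

$$y_j\ge y_i+L_a+d_a\quad\text{for all } a=(i,j)\in\mathcal A_{drive}\cup\mathcal A_{wait}.\tag{2}$$

It *misses* the connection $a=(i,j)$ if $y_j<y_i+L_a$. Its objective vector is

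$$F(y)=\Big(\sum_{i\in\mathcal E}(y_i-\Pi_i),\ \sum_{a\text{ missed by }y}w_a\Big).$$

Vectors are compared componentwise, and $z$ *dominates* $z'$ if $z\le z'$ and $z\ne z'$. Let $Y$ be the set of objective vectors of all disposition timetables. The minimal elements of $Y$ are the *efficient points*, and a timetable attaining one of them is a *Pareto solution*.

**(BDM)** Find all efficient points, and a Pareto solution for each of them.

For $Z\subseteq\mathbb R^2$ we write

$$Z^+=\{z'\in\mathbb R^2: z'\ge z\text{ for some }z\in Z\}.$$

Note that $Z$ and $Z^+$ have the same minimal elements.

## 3 The shrinking algorithm for (BDM)

The algorithm works on networks that may have parallel arcs. Each arc carries a finite nonempty set of *modes*. A mode $(\ell,c)$ consists of a *duration* $\ell\in\mathbb R\cup\{-\infty\}$ and a *cost* $c\in\mathbb R^2$, whose entries stand for delay and for weight of missed connections. Dominance between modes refers to all three coordinates.

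The initial network $N_0$ has the nodes $\mathcal E\cup\{s,t\}$ and the following arcs.

| arc | modes |
|---|---|
| *timetable arc* $(s,i)$, for $i\in\mathcal E$ | $(\Pi_i,\mathbf 0)$ |
| $a\in\mathcal A_{drive}\cup\mathcal A_{wait}$ | $(L_a+d_a,\mathbf 0)$ |
| $a\in\mathcal A_{change}$ | $(L_a,\mathbf 0)$ and $(-\infty,(0,w_a))$ |
| $(i,t)$, for $i\in\mathcal E$ | $(0,\mathbf 0)$ |

A node $i\ne s$ is *earliest* if all arcs entering it start at $s$. The following operations, all called *merges*, take place at an earliest node $i$. Arcs created by a merge are not timetable arcs.

**Parallel merge.** Suppose that $i$ has incoming arcs $a_1,\dots,a_p$ with $p\ge2$. Replace them by one arc $(s,i)$. Each choice of modes $(\ell_k,c_k)$ of the arcs $a_k$ gives the new arc a mode

$$\big(\ell,\ c_1+\dots+c_p+(\ell-\Pi_i,0)\big),\qquad \ell=\max_k\ell_k.\tag{3}$$

For $i=t$ the summand $(\ell-\Pi_i,0)$ is omitted.

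**Serial merge and node reduction.** Suppose that $i$ is an event with a single incoming arc $a_0$ and with outgoing arcs $a_k=(i,j_k)$, $k=1,\dots,p$. Suppose further that $p=1$ (*serial merge*) or that $a_0$ has only one mode (*node reduction*). Delete $i$ and its arcs, and insert arcs $a_k'=(s,j_k)$ with the modes

$$(\ell_0+\ell_1,\ c_0+c_1)\quad\text{for }k=1,\qquad(\ell_0+\ell_k,\ c_k)\quad\text{for }k\ge2.\tag{4}$$

Here $(\ell_0,c_0)$ and $(\ell_k,c_k)$ range over the modes of $a_0$ and $a_k$.

Two facts can be read off these rules.

- An event keeps its original outgoing arcs, including its arc to $t$, until it is deleted.
- The number of arcs entering a surviving node changes only in a parallel merge at that node, where it drops to one. Hence there is at most one parallel merge at each event, and it involves the timetable arc of that event.

**Algorithm S for solving (BDM)** (Ginkel and Schöbel 2007, Algorithm 2)

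> **Initialize:** Start with $N_0$. Throughout, follow each merge by deleting the dominated modes of each new arc.
>
> **Step 1:** Perform merges, in any order, as long as possible.
>
> **Step 2:** If the network is a single arc $(s,t)$, record the costs of its modes and end this branch. Otherwise choose an earliest event $i$ and branch on the modes of the arc $(s,i)$. In each branch, keep only the chosen mode on this arc, perform the node reduction at $i$, and return to Step 1.
>
> **Step 3:** When all branches have ended, output the minimal recorded costs.

The original writes modes as triples. It omits the delay entries of $c_1,\dots,c_p$ in (4), which are zero since these arcs are original ones. It also filters the recorded costs after every branch, which gives the same output.

One formula needs a correction. In (4) the cost $c_0$ goes to just one new arc, while formula (17) of the preprint adds it to all of them. Rule (4) is what the authors intend: they use it in their formulas (14) and (15), and their Example 2 explicitly warns against counting the cost twice. The literal formula would give wrong answers.

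**Example 1** *Take one vehicle with events $1\to2\to3\to4$, no slack, and a source delay of one minute on its first activity. The only efficient point is $(3,0)$. If $c_0$ were copied to all new arcs, the parallel merges at events $2,3,4$ would produce the delays $1,2,3$. Each of these would also be passed to an arc into $t$, and the output would be $(6,0)$.*

## 4 A direct proof of correctness

Let $N$ be a network occurring in the algorithm. A *plan* of $N$ chooses a mode $(\ell_a,c_a)$ for every arc and a time $y_i\in\mathbb R\cup\{-\infty\}$ for every node, such that $y_s=0$ and

$$y_j\ge y_i+\ell_a\quad\text{for every arc }a=(i,j).\tag{5}$$

An event is *open* if its timetable arc is still in $N$. In that case (5) gives $y_i\ge\Pi_i$. The *value* of the plan is

$$\sum_a c_a+\sum_{i\text{ open}}(y_i-\Pi_i,\,0)\ \in\mathbb R^2.\tag{6}$$

Our invariant is the set

$$U(N)=\{\text{values of plans of }N\}^+.$$

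**Lemma 1** *Neither a merge nor the deletion of a dominated mode changes $U(N)$.*

**Proof:** In any plan, a mode may be exchanged for one that dominates it. This preserves (5) and does not increase (6), which settles deletions.

Now consider a merge at $i$. In a given plan, let $\ell$ be the largest duration chosen on an arc entering $i$. Since these arcs start at $s$, their inequalities say just that $y_i\ge\ell$. Lowering $y_i$ to $\ell$ relaxes the inequalities of the outgoing arcs and does not increase the value. We may therefore restrict attention to plans with $y_i=\ell$, both before the merge and, if $i$ survives, after it.

Every choice of modes on the old arcs gives a choice on the new arcs by (3) or (4). Conversely, every choice on the new arcs arises in this way. For a single new arc this is the definition. If there are several, the only old arc they share is $a_0$, and it has only one mode.

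It remains to check that, for corresponding choices and $y_i=\ell$, the inequalities and the value are the same before and after the merge.

- **Parallel merge.** The inequalities of the old arcs and of the new arc all hold. If $i\ne t$, then $i$ ceases to be open, and its term $(\ell-\Pi_i,0)$ moves from the second sum in (6) to the first, by (3). If $i=t$, neither sum changes.
- **Serial merge and node reduction.** Here $y_i=\ell_0$. So the inequality of $a_0$ holds, and that of $a_k$ reads $y_{j_k}\ge\ell_0+\ell_k$, which is the inequality of $a_k'$. By (4), the sum of the costs is unchanged. If $i$ was open, then $a_0$ was its timetable arc, so the term that disappears from (6) is zero.

QED

**Theorem 1** (Ginkel and Schöbel) *For every instance of (BDM) as defined in Section 2, and every order of the merges, Algorithm S terminates and outputs exactly the efficient points. Tracing the modes back yields a Pareto solution for each of them.*

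**Proof:** *Termination.* New arcs start at $s$, so the network stays acyclic and has an earliest node. When Step 1 stops, every earliest node has exactly one incoming arc. If $t$ is earliest, no event is left and the network is a single arc. Otherwise the branching in Step 2 can be carried out. Each merge reduces the number of arcs and each branching is finite, so the algorithm terminates.

*The initial network.* Given a disposition timetable $y$, put $y_s=0$ and $y_t=\max_{i\in\mathcal E}y_i$, and choose the mode of duration $-\infty$ exactly on the missed connections. This is a plan of $N_0$ with value $F(y)$. Conversely, the event times $y$ of any plan of $N_0$ satisfy (1) and (2). By (5), each connection missed by $y$ is in the mode of duration $-\infty$. As the weights are nonnegative, the plan has value at least $F(y)$. Hence $U(N_0)=Y^+$.

*The output.* Branching on the modes of an arc only divides the plans among the branches. By Lemma 1, the union of the sets $U(N)$ over all current branches, finished or not, therefore never changes. For a single arc $(s,t)$, the values of the plans are the costs of its modes. So the set $R$ of all recorded costs satisfies

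$$R^+=U(N_0)=Y^+.$$

Thus $R$ and $Y$ have the same minimal elements, and the output is the set of efficient points.

*The timetables.* Store with each new mode one choice of modes from which it was formed. An output point $z$ is the value of a plan of the last network in some branch. Go backwards along this branch, undoing each merge as in Lemma 1: restore the stored modes and set $y_i=\ell$. This gives a plan of $N_0$ of value at most $z$, and hence a disposition timetable $y$ with $F(y)\le z$. Since $z$ is efficient, $F(y)=z$.

QED

For integer data the times recovered in the last step are integers, so the theorem also covers timetables in whole minutes.

The result for fixed connections (Ginkel and Schöbel 2007, Theorem 3) is now a special case. Treat the prescribed connections as driving activities and remove the other connections. Every arc then has one mode, no branching occurs, and the single output point gives the least total delay.

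## 5 Conclusions and further research

The shrinking algorithm is correct because merges and deletions preserve $U(N)$, while branching writes it as a union. The proof uses only two properties of the delay term $y_i-\Pi_i$: it is nondecreasing in $y_i$, and it vanishes at $\Pi_i$. Any real-valued penalty $g_i(y_i)$ with these properties may take its place in $F$ and in (6), provided that (3) adds $(g_i(\ell),0)$. This covers, for instance, weighted delays and the number of late arrivals.

We have not addressed the running time. Since every order of merges and every choice of an earliest branching event is valid, it would be useful to know which choices keep the number of branches small on real networks.
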